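\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{rem}[lem]{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\load}{\operatorname{load}}

\title{A Short Proof of the Constant-Factor Approximation for Non-Splitting Coflow Scheduling in Heterogeneous Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen (arXiv:2610.39564) gave constant-factor approximation algorithms for offline coflow scheduling on parallel network cores of different speeds. A core is an Electronic Packet Switch (EPS) or an all-stop or not-all-stop Optical Circuit Switch (OCS). Each flow must use a single core, and on an OCS it is charged its own reconfiguration delay. We give a short, self-contained proof of all of these approximation guarantees in the same model. One loop with one invariant rounds the linear program, one edge-coloring argument schedules all three kinds of core, and the weighted objective needs only one call to the rounding. Let $\tau$ be the largest number of flows at a port. When all cores are EPS, the ratios are $\min\{\tau,3\}$ for the makespan with a common release time and $8\min\{\tau,4\}$ for the total weighted completion time with arbitrary release times. In every other network they are at most twice as large. This matches Chen's ratios, and halves them when an all-stop core is present, from at most $12$ and $128$ to at most $6$ and $64$. For the makespan in a pure EPS network, we also show that a largest-first greedy assignment attains $\min\{\tau,3\}$ without any linear program.
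\end{abstract}

\section{Introduction}\label{sec:intro}
A distributed computation often has to wait until a whole batch of data transfers has finished. Such a batch is called a coflow~\cite{CS12}, and its completion time is that of its last flow.

A data center may carry these flows over several switches, or cores, that work in parallel and differ in speed and technology. An Electronic Packet Switch (EPS) moves from one flow to another at no cost. An Optical Circuit Switch (OCS) must first set up a circuit. This halts the whole switch in the all-stop model, and only the ports concerned in the not-all-stop model.

In non-splitting coflow scheduling, we choose one of $m$ cores for each flow and then schedule every core. The objective is the makespan or the total weighted completion time. Chen~\cite{Chen26} recently proved that both can be approximated within absolute constants. The purpose of this paper is to prove that result more simply. Table~\ref{tab:ratios} lists the guarantees.

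\begin{table}[ht]
\centering
\caption{Approximation ratios in the model of Section~\ref{sec:prelim}; $\tau$ is the largest number of flows at a port.}
\label{tab:ratios}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{Makespan} & \multicolumn{2}{c|}{Weighted completion time}\\ \cline{2-5}
Cores allowed & \cite{Chen26} & This paper & \cite{Chen26} & This paper\\ \hline
EPS & $\min\{\tau,3\}$ & $\min\{\tau,3\}$ & $8\min\{\tau,4\}$ & $8\min\{\tau,4\}$\\ \hline
EPS, not-all-stop OCS & $2\min\{\tau,3\}$ & $2\min\{\tau,3\}$ & $16\min\{\tau,4\}$ & $16\min\{\tau,4\}$\\ \hline
All three kinds & $4\min\{\tau,3\}$ & $2\min\{\tau,3\}$ & $32\min\{\tau,4\}$ & $16\min\{\tau,4\}$\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}
\subsubsection{EPS-based networks}
On one core, Qiu, Stein, and Zhong~\cite{QSZ15} obtained the first constant ratio for the weighted objective, using an interval-indexed program and the Birkhoff--von Neumann decomposition. For the makespan on cores of different rates, ratios $O(m)$ and $O(\log m/\log\log m)$ were given in~\cite{Weaver} and~\cite{Chen23}. The preprint~\cite{Chen24} states a ratio of $2+\epsilon$ for this setting; we do not use it. Assigning flows greedily from largest to smallest is a standard rule for identical cores (see~\cite{FASDS25}), and Chen and Chen~\cite{CC23} tested a version of it experimentally on heterogeneous cores.

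\subsubsection{OCS-based networks}
For one coflow on one core, Sunflow~\cite{Sunflow} and Reco-Sin~\cite{Tan21} give constant ratios in the not-all-stop and all-stop models, respectively. We borrow from Reco-Sin the idea of rounding demands up to multiples of the delay. For several not-all-stop cores, Wang et al.~\cite{WSTT26} obtained ratios linear in $m$.

\subsubsection{Non-splitting scheduling and two-sided rounding}
The model and the linear programs that we start from are those of~\cite{Chen25}, where the ratios grow with $m$ or $\tau$. Chen~\cite{Chen26} removed this growth with a rounding theorem: a fractional assignment with port loads at most $T$ and transmission times at most $P$ can be rounded to one with port loads at most $T+2P$.

Roundings of this kind go back to Beck and Fiala~\cite{BF81} and Karp et al.~\cite{KLRTVV87}. They were applied to flows on a switch by Jahanjou, Rajaraman, and Stalfa~\cite{JRS20} and by Rohwedder and Schnaars~\cite{RS25}. The shortest earlier proof of the bound $T+2P$ that we know is due to Gajjala and Khan~\cite[Lemma~A.3]{GK26}, in work on weighted edge coloring.

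\subsection{Our Contributions}
Our proof uses only the polynomial-time solvability of linear programs, linear equations, and bipartite matching, together with Hall's theorem. It simplifies each stage of~\cite{Chen26}.
\begin{itemize}
\item \textbf{Rounding.} The algorithm of~\cite{Chen26} repeatedly finds an extreme point of a residual program and maintains unassigned flows, remaining edges, enforced constraints, and residual capacities. The proof in~\cite{GK26} still tracks fractional variables, unfinished jobs, and retained constraints. We keep only the vector $x$ and compare it with $\lceil x\rceil$. There is one kind of step, and the load bound follows from the identity $x=\lceil x\rceil$ at termination. The dimension count is the one in~\cite{Chen26,GK26}, and the idea of ignoring a constraint that no rounding can overload is in~\cite{BF81,KLRTVV87}. What we remove at this stage is the bookkeeping and the separate error analysis.

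\item \textbf{Scheduling on a core.} One lemma replaces the three analyses of~\cite{Chen26}, two of which quote the guarantees of Sunflow and Reco-Sin. It bounds data and delay together at each port, which saves a factor of $2$ on all-stop cores.

\item \textbf{Total weighted completion time.} We treat each pair of a core and a time interval as a core of its own, round once, and give each pair a fixed time window. This replaces the two grouping thresholds, the separate rounding of each group, and the induction on finishing times in~\cite{Chen26}. Geometric intervals~\cite{HSSW97} and filtering~\cite{LV92} are standard tools.

\item \textbf{Pure EPS networks.} Here the makespan ratio $\min\{\tau,3\}$ needs neither a linear program nor rounding: it follows from one averaging argument for the greedy rule. We know of no earlier constant bound for this rule with unequal rates. The other results do not depend on it.
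\end{itemize}

\subsection{Organization}
The model is fixed in Section~\ref{sec:prelim}. The makespan is treated in Section~\ref{sec:makespan} and the weighted objective in Section~\ref{sec:weighted}. Section~\ref{sec:conclusion} lists two open questions, and the appendix proves the classical edge-coloring theorem in the form we use.

\section{Notation and Preliminaries}\label{sec:prelim}
We work in the model of~\cite{Chen25,Chen26}. All input numbers are rational and known in advance.

\subsection{Network Model}
There is a set $\M$ of $m$ cores, each with the same $N$ input ports and $N$ output ports. The letter $v$ denotes a port of either kind. Core $q$ has rate $r_q>0$ and reconfiguration delay $\delta_q\ge0$, where $\delta_q=0$ for an EPS. A core can serve any matching of inputs to outputs at rate $r_q$ per matched pair. Changing the matching takes time $\delta_q$, during which an all-stop core suspends all ports and a not-all-stop core suspends the affected ones. We put
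\[
\gamma=1 \text{ if all cores are EPS},\qquad \gamma=2 \text{ otherwise}.
\]

\subsection{Traffic Model}
There is a set $\F$ of $n$ flows. Flow $f$ has an input port, an output port, and a size $d_f>0$, and it belongs to a coflow $k(f)$. Coflow $k$ has a release time $a_k\ge0$ and a weight $w_k\ge0$. Let $\F_v$ be the set of flows at port $v$, and let $\tau=\max_v|\F_v|$. A flow may be interrupted, but it must stay on one core. Its \emph{transmission time} on core $q$ is
\[
p_{fq}=d_f/r_q+\delta_q ,
\]
and the unit of time is chosen so that every $p_{fq}\ge1$. The model charges each flow for setting up its own circuit, so every schedule has the following two properties.
\begin{itemize}
\item[(S1)] A flow $f$ carried by core $q$ finishes no earlier than $a_{k(f)}+p_{fq}$.
\item[(S2)] The flows of $\F_v$ that core $q$ finishes by time $t$ have total transmission time at most $t$.
\end{itemize}

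A \emph{fractional assignment} is a nonnegative array $x=(x_{fq})$ with $\sum_q x_{fq}=1$ for every flow $f$. If it is integral, we call it an \emph{assignment}. For any real array $x$, the \emph{load} of port $v$ on core $q$ is
\[
\load_{vq}(x)=\sum_{f\in\F_v}p_{fq}\,x_{fq}.
\]

\subsection{Objectives}
For the makespan, all release times are zero and we minimize the time at which the last flow finishes. For the total weighted completion time, release times are arbitrary and we minimize $\sum_k w_kC_k$, where $C_k$ is the time at which the last flow of coflow $k$ finishes. In each case, $\mathrm{OPT}$ denotes the optimum.

\section{Approximation Algorithm for Minimizing the Makespan}\label{sec:makespan}
We find a fractional assignment, round it, and schedule each core separately.

\subsection{The Assignment Relaxation}\label{sec:lp}
The program LP($T$) of~\cite{Chen25}, a two-sided form of that of Lenstra, Shmoys, and Tardos~\cite{LST90}, asks for a fractional assignment $x$ such that
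\[
\load_{vq}(x)\le T\ \text{ for all } v,q,\qquad x_{fq}=0\ \text{ whenever } p_{fq}>T .
\]
Let $T^*$ be the least $T$ for which it is feasible. By (S1) and (S2), $T^*\le\mathrm{OPT}$.

To compute $T^*$ and a solution, try each of the at most $nm$ values $p_{fq}$ as the largest transmission time $P$ in use. For each $P$, minimize $T$ over fractional assignments subject to $T\ge P$, all loads being at most $T$, and $x_{fq}=0$ whenever $p_{fq}>P$. Keep the best result of these linear programs.

\subsection{Rounding by Shrinking the Support}
In this subsection $\M$ may be any finite set and the $p_{fq}$ any nonnegative rationals. Fix $T,P>0$. For a fractional assignment $x$, the entrywise ceiling $\lceil x\rceil$ is the indicator of its support. Call a pair $(v,q)$ \emph{crowded} if
\[
\load_{vq}(\lceil x\rceil)>T+2P .
\]
Algorithm~\ref{alg:round} shrinks the support without changing the load of any crowded pair.

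\begin{algorithm}[ht]
\caption{Rounding}\label{alg:round}
\begin{algorithmic}[1]
\WHILE{$x$ is not integral}
\STATE Find $z\ne0$, vanishing outside the support of $x$, with $\sum_q z_{fq}=0$ for every flow $f$ and $\load_{vq}(z)=0$ for every crowded pair $(v,q)$
\STATE $x\leftarrow x+\theta z$, where $\theta$ is the largest number with $x+\theta z\ge0$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:round}
Let $x$ be a rational fractional assignment with all loads at most $T$, and suppose that $p_{fq}\le P$ whenever $x_{fq}>0$. In polynomial time, Algorithm~\ref{alg:round} turns $x$ into an assignment inside its original support with all loads at most $\min\{\tau P,\,T+2P\}$.
\end{thm}
\begin{proof}
The invariant is that \emph{every crowded pair has $\load_{vq}(x)\le T$}. It holds initially.

Suppose that $x$ is not integral, so that it has $s>n$ positive entries. The array $\lceil x\rceil-x$ is nonnegative, vanishes outside the support of $x$, and has entries summing to $s-n$. Each flow has two ports, so
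\[
\sum_{v,q}\load_{vq}\bigl(\lceil x\rceil-x\bigr)\le 2P(s-n).
\]
By the invariant, each crowded pair contributes more than $2P$ to this sum. Hence fewer than $s-n$ pairs are crowded. Line~2 therefore imposes fewer than $s$ homogeneous equations on $s$ unknowns, and $z$ exists. Its entries sum to zero, so one of them is negative, and Line~3 gives a fractional assignment with strictly smaller support. A pair that is crowded now was thus crowded before, and its load has not changed. The invariant is preserved.

After at most $n|\M|$ steps we have $x=\lceil x\rceil$. A crowded pair would now have load both at most $T$ and above $T+2P$, so there is none. Thus all loads are at most $T+2P$. They are also at most $\tau P$, since a port has at most $\tau$ flows.

For the running time, the coefficients in Line~2 are input numbers, so $z$ can be chosen integral and of polynomial length. A step multiplies a common denominator of $x$ by some $|z_{fq}|$, so all numbers keep polynomial length.
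\end{proof}

\subsection{Scheduling on Each Core}
\begin{lem}\label{lem:core}
Suppose that a set of released flows puts load at most $\Lambda$ on every port of core $q$. In polynomial time we can schedule these flows on $q$ within time $\Lambda$ if $q$ is an EPS, and within time $2\Lambda$ if $q$ is an OCS of either kind.
\end{lem}
\begin{proof}
We transmit in slots of length $\varepsilon$. If $\delta_q>0$, take $\varepsilon=\delta_q$. Otherwise, let $1/\varepsilon$ be a common denominator of the numbers $d_f/r_q$. Flow $f$ needs $u_f=\lceil d_f/(r_q\varepsilon)\rceil$ slots, and in both cases $u_f\varepsilon\le p_{fq}$. So the flows at any port need at most $\Lambda/\varepsilon$ slots in total.

By K\H{o}nig's edge-coloring theorem (Theorem~\ref{thm:konig}), all flows fit into at most $\Lambda/\varepsilon$ slots, each serving a matching, and this schedule can be computed in polynomial time. Before each slot, stop all ports for time $\delta_q$ to set up its matching. The total time is at most $(\varepsilon+\delta_q)\Lambda/\varepsilon$, which is $\Lambda$ if $\delta_q=0$ and $2\Lambda$ otherwise.
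\end{proof}

\begin{rem}
On a not-all-stop core, the bound $2\Lambda$ is also attained without interruptions, as in~\cite{Sunflow}. Set up and send any waiting flow whose two ports are free. A flow then waits only while another flow occupies one of its ports, so it finishes within the sum of their two loads.
\end{rem}

\subsection{Analysis}
\begin{thm}\label{thm:makespan}
When all release times are zero, a non-splitting schedule of makespan at most $\gamma\min\{\tau,3\}\,T^*$ can be computed in polynomial time. The approximation ratio is therefore $\min\{\tau,3\}$ if all cores are EPS, and $2\min\{\tau,3\}$ for any mixture of EPS, not-all-stop OCS, and all-stop OCS cores.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:round} with $T=P=T^*$ to a solution of LP($T^*$). The resulting loads are at most $\min\{\tau,3\}T^*$. Now apply Lemma~\ref{lem:core} to each core, and recall that $T^*\le\mathrm{OPT}$.
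\end{proof}

\subsection{A Greedy Assignment for Pure EPS Networks}
Without reconfiguration delays, the following rule can replace both the linear program and the rounding. Take the flows in order of nonincreasing size. Assign flow $f$, with ports $i$ and $j$, to a core $q$ that minimizes the \emph{score}
\[
p_{fq}+\max\{\Lambda_{iq},\Lambda_{jq}\},
\]
where $\Lambda_{vq}$ is the load placed so far on port $v$ of core $q$. The rule does not need to know $T^*$.

\begin{prop}\label{prop:greedy}
If all cores are EPS, the greedy assignment has all loads at most $\min\{\tau,3\}\,T^*$.
\end{prop}
\begin{proof}
It suffices to bound the minimum score when $f$ is assigned. Every flow takes time at most $T^*$ on a fastest core, so that core has score at most $\tau T^*$.

Next, let $Q=\{q: d_f/r_q\le T^*\}$, which is nonempty. The earlier flows are at least as large as $f$, so a solution of LP($T^*$) places them entirely on $Q$. Their total size at any one port is therefore at most $T^*\sum_{q\in Q}r_q$. Since $r_q\Lambda_{vq}$ is the amount of data placed so far on port $v$ of core $q$,
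\[
\sum_{q\in Q}r_q(\Lambda_{iq}+\Lambda_{jq})\le 2T^*\sum_{q\in Q}r_q .
\]
Hence some $q\in Q$ has $\Lambda_{iq}+\Lambda_{jq}\le2T^*$, and its score is at most $3T^*$.
\end{proof}

\section{Approximation Algorithm for Minimizing the Total Weighted Completion Time}\label{sec:weighted}
A flow now chooses a time interval as well as a core. Theorem~\ref{thm:round} makes both choices at once.

\subsection{The Interval-Indexed Relaxation}
Let $t_l=2^l$, and let $L$ be the least positive integer with $t_L\ge\max_k a_k+\sum_f\max_q p_{fq}$. With variables $C_k$ and $x_{fql}\ge0$ for $1\le l\le L$, we minimize $\sum_k w_kC_k$ subject to
\begin{subequations}\label{lp}
\begin{align}
\sum_{q,l}x_{fql}&=1 &&\text{for all } f,\label{lp:a}\\
\sum_{f\in\F_v}p_{fq}\,x_{fql}&\le t_l &&\text{for all } v,q,l,\label{lp:b}\\
\sum_{q,l}t_{l-1}\,x_{fql}&\le C_{k(f)} &&\text{for all } f,\label{lp:c}\\
x_{fql}&=0 &&\text{whenever } a_{k(f)}+p_{fq}>t_l.\label{lp:d}
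\end{align}
\end{subequations}
This program has polynomial size, and its value is at most $\mathrm{OPT}$. To see this, take any schedule and let the $C_k$ be its completion times. Set $x_{fql}=1$ for the core $q$ carrying $f$ and the least $l\in\{1,\dots,L\}$ such that $f$ finishes by $t_l$, or for $l=L$ if there is none. Then $f$ finishes no earlier than $t_{l-1}$, which gives~\eqref{lp:c}. Constraints~\eqref{lp:b} and~\eqref{lp:d} follow from (S2) and (S1) when $l<L$, and from the choice of $L$ when $l=L$.

\subsection{Rounding All Intervals at Once}
Put $R=\gamma\min\{\tau,4\}\ge1$. Algorithm~\ref{alg:weighted} starts from a feasible solution $(x,C)$ of~\eqref{lp}.

\begin{algorithm}[ht]
\caption{Scheduling for the weighted objective}\label{alg:weighted}
\begin{algorithmic}[1]
\STATE Set $x_{fql}\leftarrow0$ whenever $t_l>4C_{k(f)}$, and rescale the entries of each flow to sum to $1$
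\STATE Regard each pair $(q,l)$ as a core on which $f$ has transmission time $p_{fq}/t_l$, and run Algorithm~\ref{alg:round} with $T=2$ and $P=1$
\STATE Schedule the flows assigned to $(q,l)$ on core $q$ in the window $[Rt_l,\,2Rt_l]$, using Lemma~\ref{lem:core}
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
\begin{thm}\label{thm:weighted}
From any rational feasible solution $(x,C)$ of~\eqref{lp}, Algorithm~\ref{alg:weighted} computes in polynomial time a non-splitting schedule that respects the release times and completes every coflow $k$ by time $8\gamma\min\{\tau,4\}\,C_k$. With an optimal solution, the approximation ratio is therefore $8\min\{\tau,4\}$ if all cores are EPS, and $16\min\{\tau,4\}$ for any mixture of EPS, not-all-stop OCS, and all-stop OCS cores.
\end{thm}
\begin{proof}
The entries of $f$ deleted in Line~1 have $t_{l-1}>2C_{k(f)}$, so by~\eqref{lp:c} they sum to at most $\frac12$. Rescaling thus at most doubles each entry. With the times $p_{fq}/t_l$, all loads are then at most $2$ by~\eqref{lp:b}, and all times on the support are at most $1$ by~\eqref{lp:d}.

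By Theorem~\ref{thm:round}, the flows assigned to $(q,l)$ put load at most $\min\{\tau,4\}\,t_l$, in the original units, on each port of $q$. By Lemma~\ref{lem:core}, they fit into their window, which has length $Rt_l$. The windows of a core do not overlap, since $2Rt_l=Rt_{l+1}$.

The rounding stays inside the support, so a flow $f$ assigned to $(q,l)$ satisfies $a_{k(f)}\le t_l\le4C_{k(f)}$. It has therefore been released when its window opens, and it finishes by $2Rt_l\le8RC_{k(f)}$.
\end{proof}

The constraints of the interval-indexed program in~\cite{Chen26} imply~\eqref{lp}, and the bound on each coflow holds for any number $L$ of intervals. So it also holds with the values $C_k$ of that program, which is the form stated in~\cite{Chen26}.

\section{Concluding Remarks}\label{sec:conclusion}
All approximation ratios of~\cite{Chen26} follow from one dimension count and one edge coloring, and all-stop cores need no worse a ratio than not-all-stop cores.

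Two questions remain. First, we have not removed linear programming from networks that contain an OCS. The proof of Proposition~\ref{prop:greedy} uses that $r_qp_{fq}$ does not depend on $q$, which fails for general delays. Is there an equally direct rule for those networks? Second, the worst-case factor lost in the port loads when rounding LP($T^*$) is at least $2$ by the example in~\cite{Chen26} and at most $3$. Our proof does not narrow this range.

\appendix
\renewcommand{\thesection}{A}\setcounter{section}{1}\setcounter{lem}{0}
\section*{Appendix: Decomposition into Matchings}
The following is K\H{o}nig's edge-coloring theorem, or equivalently the integral Birkhoff--von Neumann decomposition. We include the standard algorithmic proof (see also~\cite{QSZ15}). In Lemma~\ref{lem:core}, the vertices are the ports and the edges are the flows.

\begin{thm}\label{thm:konig}
Consider a bipartite multigraph with $N$ vertices on each side and positive integer edge weights $u_e$, and let $U$ be the largest total weight at a vertex. There is a sequence of $U$ matchings in which each edge $e$ occurs exactly $u_e$ times. Written as a list of matchings with repetition counts, it can be computed in polynomial time.
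\end{thm}
\begin{proof}
The two sides have equal total weight, so if some vertex has weight below $U$, there is such a vertex on each side. Join two of them by a dummy edge whose weight brings the heavier one up to $U$. After at most $2N$ additions, every vertex has weight $U$.

As long as all vertices have the same positive weight, Hall's condition holds, because the neighbors of a set of inputs must absorb its entire weight. Take a perfect matching, let $\mu$ be its least edge weight, and list the matching $\mu$ times. Subtract $\mu$ from its edges and delete those of weight zero. Every vertex loses weight $\mu$ and at least one edge disappears, so after polynomially many rounds we have listed exactly $U$ matchings. Finally, remove the dummy edges from them.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BF81} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3:1--8, 1981.
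\bibitem{Chen23} C.-Y. Chen. Scheduling coflows for minimizing the total weighted completion time in heterogeneous parallel networks. arXiv:2204.07799.
\bibitem{Chen24} C.-Y. Chen. Improved approximation coflows scheduling algorithms for minimizing the total weighted completion time and makespan in heterogeneous parallel networks. arXiv:2312.16413.
\bibitem{Chen25} C.-Y. Chen. Non-splitting coflow scheduling with provable guarantees in heterogeneous parallel networks. arXiv:2501.09293.
\bibitem{Chen26} C.-Y. Chen. Constant-factor approximation for non-splitting coflow scheduling in heterogeneous parallel networks via iterative relaxation. arXiv:2610.39564.
\bibitem{CC23} C.-Y. Chen and J.~Chen. Scheduling coflows for minimizing the makespan in identical parallel networks. arXiv:2302.06846.
\bibitem{CS12} M.~Chowdhury and I.~Stoica. Coflow: A networking abstraction for cluster applications. In \emph{HotNets}, 2012.
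\bibitem{FASDS25} M.~Ferreira, N.~Atre, J.~Sherry, M.~Dinitz, and J.~L. Sobrinho. Minimum congestion routing of unsplittable flows in data-center networks. arXiv:2505.03908.
\bibitem{GK26} R.~Gajjala and A.~Khan. Asymptotically optimal weighted edge colorings via local bin packing. arXiv:2611.03190.
\bibitem{HSSW97} L.~A. Hall, A.~S. Schulz, D.~B. Shmoys, and J.~Wein. Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. \emph{Mathematics of Operations Research}, 22:513--544, 1997.
\bibitem{Sunflow} X.~S. Huang, X.~S. Sun, and T.~S.~E. Ng. Sunflow: Efficient optical circuit scheduling for coflows. In \emph{CoNEXT}, 2016.
\bibitem{Weaver} X.~S. Huang, Y.~Xia, and T.~S.~E. Ng. Weaver: Efficient coflow scheduling in heterogeneous parallel networks. In \emph{IPDPS}, 2020.
\bibitem{JRS20} H.~Jahanjou, R.~Rajaraman, and D.~Stalfa. Scheduling flows on a switch to optimize response times. arXiv:2005.09724.
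\bibitem{KLRTVV87} R.~M. Karp, F.~T. Leighton, R.~L. Rivest, C.~D. Thompson, U.~V. Vazirani, and V.~V. Vazirani. Global wire routing in two-dimensional arrays. \emph{Algorithmica}, 2:113--129, 1987.
\bibitem{LST90} J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Mathematical Programming}, 46:259--271, 1990.
\bibitem{LV92} J.-H. Lin and J.~S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In \emph{STOC}, 1992.
\bibitem{QSZ15} Z.~Qiu, C.~Stein, and Y.~Zhong. Minimizing the total weighted completion time of coflows in datacenter networks. In \emph{SPAA}, 2015.
\bibitem{RS25} L.~Rohwedder and L.~Schnaars. 3.415-approximation for coflow scheduling via iterated rounding. In \emph{ICALP}, 2025. arXiv:2502.21197.
\bibitem{Tan21} H.~Tan, C.~Zhang, C.~Xu, Y.~Li, Z.~Han, and X.-Y. Li. Regularization-based coflow scheduling in optical circuit switches. \emph{IEEE/ACM Transactions on Networking}, 29, 2021.
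\bibitem{WSTT26} X.~Wang, H.~Shen, H.~Tian, and Y.~Tao. An $O(K)$-approximation algorithm for scheduling coflows in $K$-core optical circuit switching networks. arXiv:2604.22146.
\end{thebibliography}

\end{document}
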